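# How Unbiased Can a Voronoi Quantizer Be? Near-Tight Bounds for Random Codebooks without Radial Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

The StoVoQ compressor maps a vector to its nearest neighbor in a random codebook, then rescales the result to cancel a radial bias. We ask how much of this bias a better codebook law could remove, with no rescaling. Consider any random codebook of $M$ points in $\mathbb R^d$ whose nearest-neighbor rule has bias at most $\varepsilon\le 1/2$ on the unit ball. For large $d$ and $M$ at most polynomial in $d$, the smallest possible worst-case distortion is

$$d\Big(1+\frac{\min\{d,\ln(1/\varepsilon)\}}{M}\Big)$$

up to factors polylogarithmic in $d$. Exact unbiasedness with $M\le d$ codewords thus costs about $d^2/M$, whereas unrestricted encoders pay order $d/\ln M$. The penalty disappears when $M$ is superpolynomial and subexponential in $d$. In that range we construct exactly unbiased nearest-neighbor quantizers with variance $(1+o(1))\,d/(2\ln M)$, which is asymptotically optimal among all unbiased compressors with $M$ messages. For two codewords, the optimal variance of an exactly unbiased nearest-neighbor rule is $2d/(e^{2/d}-1)$.

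## 1 Introduction

In federated learning, a server averages compressed vectors sent by $K$ workers. Suppose that the workers apply independent copies of a compressor $\mathrm{Comp}$ to a common vector $x$. The mean squared error of the average is

$$\|\mathbb E\,\mathrm{Comp}(x)-x\|^2+K^{-1}\,\mathbb E\|\mathrm{Comp}(x)-\mathbb E\,\mathrm{Comp}(x)\|^2. \tag{1}$$

Adding workers reduces only the second term, so the bias must be controlled by design.

The StoVoQ scheme [1] does this in two steps. It first draws $M$ independent codewords from a rotation-invariant law $p$ and selects the one closest to $x$. The selected codeword has mean $r_M^p(\|x\|)x$ [1, Theorem 1]. It then transmits a scalar that cancels the factor $r_M^p$. For fixed $d$ and suitable $p$, the analysis in [1] shows that this factor tends to 1 as $M\to\infty$.

This leaves open whether the first step could suffice at finite $M$. The plain nearest-neighbor rule is a natural target, because it is what a worker does when it minimizes its own reconstruction error.

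We study this question for **arbitrary codebook laws**, with dependent codewords allowed. Section 2 develops the following points.

1. **Bias is the gradient of distortion.** A nearest-neighbor rule is unbiased on a ball exactly when its expected distortion is constant there.
2. **A lower bound.** Bias $\varepsilon$ multiplies the usual $d/\ln M$ bound by order $1+\min\{d,\ln(1/\varepsilon)\}/M$.
3. **A matching existence result.** For $M$ at most polynomial in $d$, this bound is attained up to polylogarithmic factors. The transition for exact unbiasedness is therefore at $M=d^{1+o(1)}$.
4. **An optimal construction.** When $\ln d\ll\ln M\ll d$, one can have $r\equiv1$ on the ball at no first-order cost in variance.
5. **The one-bit case.** We find the exact optimum for two codewords and zero bias, in every dimension.

Section 3 translates the bounds into numbers of workers, and Section 4 discusses their scope. All proofs are in Appendix A.

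## 2 Voronoi quantization without correction

### 2.1 The bias constraint and a benchmark

A random codebook $\mathcal C\subset\mathbb R^d$ has at most $M\ge2$ points. It is independent of the input and known to both parties. The decoder outputs the nearest codeword $\mathrm{VQ}(x,\mathcal C)$ itself, with ties broken by any measurable rule. Let $\mathrm B$ be the open unit ball; other radii follow by scaling. Set

$$\Delta_{\mathcal C}(x)=\min_{c\in\mathcal C}\|x-c\|^2,\qquad \Delta(x)=\mathbb E\,\Delta_{\mathcal C}(x).$$

**A1 (Bias at most $\varepsilon$).** *We have $\Delta(0)<\infty$, and $\|\mathbb E\,\mathrm{VQ}(x,\mathcal C)-x\|\le\varepsilon$ for all $x\in\mathrm B$.*

Let $V_\varepsilon(d,M)$ be the infimum of $\sup_{\mathrm B}\Delta$ over all laws satisfying A1. Throughout, $\varepsilon\in[0,1/2]$ and

$$N=\min\{d,\ln(1/\varepsilon)\},$$

with $N=d$ when $\varepsilon=0$. The letters $c_0,c_1,C$ denote positive absolute constants, and $C$ may change from line to line.

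**The unrestricted benchmark.** Every compressor with $M$ messages and shared randomness that is unbiased on $\mathrm B$ has worst-case variance at least

$$\frac{d}{2\ln M}-1. \tag{2}$$

Bounds of this kind are known [5, 14], and Appendix A.5 includes a short proof.

The order in (2) is attained by a variant of spherical StoVoQ. Draw uniform unit vectors $v_1,\dots,v_M$. With probability $\|x\|$, send the index maximizing $\langle v_i,x\rangle$, and otherwise send index 1. Decode index $i$ as $v_i/a_M$, where $a_M=\mathbb E\max_i\langle v_i,e_1\rangle$. This is unbiased, with variance at most $a_M^{-2}$, which is $O(d/\ln M)$ for $M\le d+1$.

### 2.2 Definitions and main properties

**(a) Bias and distortion.** Define

$$\varphi_{\mathcal C}(x)=\max_{c\in\mathcal C}\Big(\langle x,c\rangle-\frac{\|c\|^2}2\Big)=\frac{\|x\|^2-\Delta_{\mathcal C}(x)}2,\qquad \varphi=\mathbb E\,\varphi_{\mathcal C}.$$

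**Lemma 1.** *Assume $\Delta(0)<\infty$. Then $\mathbb E\,\mathrm{VQ}(x,\mathcal C)$ is a subgradient of the convex function $\varphi$ at $x$. Under A1,*

$$\big|\varphi(x)-\varphi(0)-\|x\|^2/2\big|\le\varepsilon\qquad(x\in\mathrm B). \tag{3}$$

*Moreover, A1 holds with $\varepsilon=0$ if and only if $\Delta$ is constant on $\mathrm B$.*

See Appendix A.2. Wherever $\Delta$ is differentiable, the bias equals $-\nabla\Delta/2$. For StoVoQ, where $\Delta$ is radial, this reads $r_M^p(\rho)=1-\Delta'(\rho)/(2\rho)$.

**(b) Small bias forces large distortion.**

**Theorem 1 (Lower bound).** *For all $d\ge1$, $M\ge2$ and $\varepsilon\in[0,1/2]$,*

$$V_\varepsilon(d,M)\ge c_0\,\frac d{\ln M}\Big(1+\frac NM\Big)-4.$$

The proof is in Appendix A.3. A nearest-neighbor decision depends on fewer than $M$ linear measurements of the input. Its response to Gaussian inputs is therefore analytic in their variance, with a growth bound governed by $M$. Small bias then propagates to inputs far outside the ball, which only long codewords can reproduce.

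**(c) The bound is nearly attained.**

**Theorem 2 (Upper bound).** *For all $d\ge1$, $M\ge2$ and $\varepsilon\in[0,1/2]$,*

$$V_\varepsilon(d,M)\le C(\ln 2d)^C\,d\Big(1+\frac NM\Big).$$

*If $M\le d+1$, then also $V_0(d,M)\le C(\ln 2M)^C d^2/M$.*

The proof, in Appendix A.4, uses duality and does not give an explicit law.

**(d) Larger codebooks need no correction.**

**Theorem 3 (Asymptotic optimality).** *Let $d\to\infty$ with $\ln d=o(\ln M)$ and $\ln M=o(d)$. Then*

$$V_0(d,M)=(1+o(1))\frac d{2\ln M}.$$

By (2), no unbiased compressor with $M$ messages does better to first order. The construction is in Appendix A.5. Most of the time it uses a spherical codebook with one extra point, translated randomly along a short segment. With probability $O(d^{-5/2})$ it uses a corrective codebook that cancels the remaining bias exactly.

**(e) Two codewords.**

**Theorem 4.** *For every $d\ge1$, $V_0(d,2)=2d/(e^{2/d}-1)$. Put $\lambda=\sinh^{-2}(1/d)$. An optimal codebook is*

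$$\big\{(t-\sqrt{t^2+\lambda})\,u,\ (t+\sqrt{t^2+\lambda})\,u\big\},$$

*where $u$ is uniform on the unit sphere and $t$ is independent, with density $d/\sqrt{t^2+\lambda}$ on $[0,1]$.*

See Appendix A.6.

### 2.3 Related works

**Table 1.** Optimal variance under exact unbiasedness, for large $d$.

| Codebook size | Any compressor | Nearest codeword |
|---|---|---|
| $M=2$ | $\Theta(d)$ | $2d/(e^{2/d}-1)\sim d^2$ |
| $2\le M\le d+1$ | $\Theta(d/\ln M)$ | $d^2/M$, up to powers of $\ln 2M$ |
| $\ln d\ll\ln M\ll d$ | $(1+o(1))\,d/(2\ln M)$ | $(1+o(1))\,d/(2\ln M)$ |

**Corrected quantizers.** StoVoQ [1] and DRIVE [15] remove bias by rescaling, and TurboQuant [17] quantizes a residual. Dual quantization [11] and vqSGD [5] randomize the encoder. Communication bounds for unbiased compression appear in [5, 14, 18], and Jiang, Gao and Cai [6] study a minimax one-bit problem. A bound valid for all compressors cannot detect the factor $N/M$ in Theorem 1.

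**Random codebooks and dithering.** Pronzato and Zhigljavsky [12] optimize the distortion of random codebooks for spherically symmetric sources. A uniformly translated lattice gives an exactly unbiased nearest-neighbor rule [16]. Random thresholds play the same role in one-bit quantization [2, 4]. We know of no earlier lower bound that exploits the nearest-neighbor constraint. Nor do we know an exactly unbiased rule of this type that attains (2) to first order with subexponentially many codewords.

**Origins of the tools.** Lemma 1 is a form of the Williams–Daly–Zachary identity from discrete choice [8]. The reduction used for two codewords parallels the Radon-transform analysis of mixtures of hinge functions [10]. Averaging over subsets and applying Markov's polynomial inequality follows Nisan and Szegedy [9], and is close to approximate inclusion–exclusion [7].

## 3 Averaging over $K$ workers

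Let $K_\varepsilon(d,M)$ be the smallest $K$ for which some codebook law makes (1) at most $\varepsilon^2$ on all of $\mathrm B$. Here the workers use independent copies of the codebook and the plain nearest-neighbor rule.

**Corollary 1.** *For $0<\varepsilon\le1/2$,*

$$V_\varepsilon(d,M)/\varepsilon^2\le K_\varepsilon(d,M)\le\lceil 2V_{\varepsilon/2}(d,M)/\varepsilon^2\rceil.$$

*For large $d$ and $M$ at most polynomial in $d$, it follows that $K_\varepsilon$ equals $d\,\varepsilon^{-2}(1+N/M)$ up to factors polylogarithmic in $d$.*

*Proof.* If $b$ is the norm of the bias at $x$, then (1) equals $b^2+(\Delta(x)-b^2)/K$. This lies between $\max\{b^2,\Delta(x)/K\}$ and $b^2+\Delta(x)/K$, which gives both inequalities. Theorems 1 and 2 give the last claim. ∎

With a fixed number of bits per worker, the plain rule therefore needs at least order $\min\{d,\ln(1/\varepsilon)\}$ times as many workers as the benchmark of Section 2.1.

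## 4 Numerical illustration and scope

For $d=16$, Theorem 4 gives variance about $240.3$. The benchmark scheme, run with an antipodal pair of codewords, has variance below $24.4$. For $d=1$, Theorem 4 gives about $0.313$, slightly below the value $1/3$ of uniform subtractive dithering.

The results have four limitations.

- The extra factor in Theorem 1 matters only when $M$ is smaller than both $d$ and $\ln(1/\varepsilon)$. It is no obstruction at the parameters $d=16$, $M=2^{13}$ used in [1].
- Our upper bounds use dependent codewords. We make no such claim for independent ones.
- The logarithmic exponent in Theorem 2 is large and has not been optimized.
- We do not determine the sharp constant when $\ln M$ is proportional to $d$.

## A Proofs

### A.1 Notation and standard facts

Write $y_+=\max(y,0)$. Let $G$ be a standard Gaussian vector and $u$ a uniform unit vector in $\mathbb R^d$. Rotations range over the full orthogonal group.

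**(F1) Maximal inequalities.** We have $\mathbb E e^{\langle u,x\rangle}\le e^{\|x\|^2/(2d)}$. Hence $\mathbb P(\langle u,x\rangle>t)\le e^{-dt^2/2}$ for $\|x\|\le1$ and $t\ge0$. For $M$ vectors $x_i$ of norm at most $\ell$,

$$\mathbb E\max_i\langle G,x_i\rangle\le\ell\sqrt{2\ln M},\qquad \mathbb E\max_i\langle u,x_i\rangle\le\ell\sqrt{2\ln M/d}.$$

**(F2) The Markov brothers' inequality** [3]. If a polynomial of degree at most $p$ is bounded by 1 in absolute value on $[0,1]$, its coefficient of degree $j\ge1$ has absolute value at most $(2p)^{2j}/(2j)!\le(ep/j)^{2j}$.

**(F3) The two-constants theorem** [13]. Let $H$ be holomorphic with $|H|\le1$ on $\operatorname{Re}\zeta>0$, and suppose $|H|\le\delta\le1$ on $[A,\infty)$. Then

$$|H(\zeta)|\le\delta^{(2/\pi)\arcsin(\zeta/A)}\qquad(0<\zeta<A).$$

This is the three-lines theorem applied to $s\mapsto H(A\sin s)$ on $0<\operatorname{Re}s<\pi/2$.

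**(F4) Translated codebooks.** For $\mathcal C=\{w\}\cup\{w+s_i\}_i$, expanding the squares gives

$$\varphi_{\mathcal C}(x)=\langle x,w\rangle-\frac{\|w\|^2}2+\max_i\Big(\langle x-w,s_i\rangle-\frac{\|s_i\|^2}2\Big)_+.$$

### A.2 Proof of Lemma 1

The triangle inequality gives

$$\|\mathrm{VQ}(x,\mathcal C)\|\le2\|x\|+\Delta_{\mathcal C}(0)^{1/2}, \tag{4}$$

so all expectations are finite. A maximizing codeword is a subgradient of $\varphi_{\mathcal C}$. Averaging the subgradient inequality proves the first claim.

It follows that $\varphi(x)-\varphi(0)=\int_0^1\langle\mathbb E\,\mathrm{VQ}(tx,\mathcal C),x\rangle\,dt$, which yields (3). For $\varepsilon=0$, (3) says that $\Delta$ is constant on $\mathrm B$. Conversely, if $\Delta$ is constant on $\mathrm B$, the only subgradient of $\varphi$ at $x\in\mathrm B$ is $x$. ∎

### A.3 Proof of Theorem 1

Assume A1 and put $V=\sup_{\mathrm B}\Delta$. By (4), we may delete all codewords of norm larger than $2+\Delta_{\mathcal C}(0)^{1/2}$. Then $\ell:=\mathbb E\max_{c\in\mathcal C}\|c\|\le2+\sqrt V$. Since $\ell^2\le2(V+4)$, it suffices to bound $\ell^2$ from below.

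Apply A1 at $x=3u/4$ and use (F1). This gives $1/4\le\ell\sqrt{2\ln M/d}$, which proves the theorem whenever $N/M$ is at most an absolute constant. We may therefore assume that $N/M$ is sufficiently large.

**1. A Laplace transform.** Let $c^*=\mathrm{VQ}(0,\mathcal C)$ and $h_{\mathcal C}(x)=\varphi_{\mathcal C}(x)-\varphi_{\mathcal C}(0)-\langle x,c^*\rangle$. Then

$$0\le h_{\mathcal C}(x)\le\max_{c\in\mathcal C}\langle x,c-c^*\rangle.$$

Define $\Phi(v)=\mathbb E\,h_{\mathcal C}(\sqrt vG)=\mathbb E\,\varphi(\sqrt vG)-\varphi(0)$. By (F1),

$$0\le\Phi(v)\le2\ell\sqrt{2v\ln M}. \tag{5}$$

The function $h_{\mathcal C}$ depends only on the projection onto the span of $\mathcal C-c^*$, whose dimension is less than $M$. Adding unused coordinates and averaging over $\mathcal C$, we get a function $\bar h\ge0$ on $\mathbb R^M$ with

$$\Phi(1/z)=\Big(\frac z{2\pi}\Big)^{M/2}\int_{\mathbb R^M}\bar h(y)e^{-z\|y\|^2/2}\,dy\qquad(z>0).$$

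The same formula with $d\|y\|^2/(2M)$ in place of $\bar h$ gives $d/(2z)$. Thus

$$H(z)=z^{-M/2}\big(\Phi(1/z)-d/(2z)\big)$$

is a difference of Laplace transforms of nonnegative measures. It extends holomorphically to $\operatorname{Re}z>0$, and for $\operatorname{Re}z\ge z_0>0$,

$$|H(z)|\le z_0^{-M/2}\big(\Phi(1/z_0)+d/(2z_0)\big). \tag{6}$$

**2. Three estimates.** Let $z_0\in[1,d]$ and suppose that

$$\ell\le\frac d{16\sqrt{2z_0\ln M}}. \tag{7}$$

Put $S=z_0^{-M/2}d/z_0$. By (5), both $\Phi(1/z_0)$ and $\Phi(1/(2z_0))$ are at most $d/(8z_0)$. With (6), this gives

$$|H|\le S\ \text{ on }\operatorname{Re}z\ge z_0,\qquad |H(2z_0)|\ge2^{-M/2}S/8.$$

The function $\varphi$ is $\ell$-Lipschitz and $\ell\le d$. So outside $\mathrm B$, the left side of (3) is at most $2d\|x\|^2$. Integrating over $x=G/\sqrt z$ for real $z\ge4d$ yields

$$|\Phi(1/z)-d/(2z)|\le\delta:=\varepsilon+\tfrac12\mathbb E\big[\|G\|^2\mathbf 1_{\|G\|^2\ge4d}\big].$$

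The last expectation is exponentially small in $d$. As $N$ is large, $\delta\le e^{-c_1N}$ for an absolute constant $c_1\in(0,1]$. Consequently $|H|\le Se^{-c_1N}$ on $[4d,\infty)$.

**3. Conclusion.** Apply (F3) to $H(z_0+\zeta)/S$, with $A=4d-z_0$ and $\zeta=z_0$. We obtain

$$2^{-M/2}/8\le\exp\big(-c_1Nz_0/(2\pi d)\big),$$

so $z_0\le9dM/(c_1N)$.

Now choose $z_0=10dM/(c_1N)$, which lies in $[1,d]$ because $N\le d$ and $N/M$ is large. For this choice (7) must fail. Hence $\ell^2\ge c_1dN/(5120\,M\ln M)$. ∎

### A.4 Proof of Theorem 2

The proof rests on two lemmas. The first bounds the signed measures that could certify that no good codebook law exists. It makes no assumption on the size of their total variation.

**Lemma 2.** *Let $\eta$ be a finite rotation-invariant signed measure on the closed unit ball of $\mathbb R^k$. Suppose that for all nonempty $I\subset[k]$, all $s_i\in(0,1]$ and all $t_i\ge0$,*

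$$\int\max_{i\in I}s_i(y_i-t_i)_+\,d\eta\le|I|. \tag{8}$$

*Then $\int y_1^2\,d\eta\le C(\ln2k)^C/\sqrt k$.*

*Proof.* We may assume $\int y_1^2\,d\eta>0$. The identity $y^2=2\int_0^1(|y|-t)_+dt$ on $[-1,1]$, together with (8), bounds this integral by 4. So we may also assume that $k$ is large. Put $n=k-1$.

**1. A two-sided bound.** For $b\in(0,\infty]^k$, let $g_b(y)=\max_i(y_i/b_i)_+$ and $\beta=\min_ib_i$. By (8), the function

$$U(t)=\int(g_b-t)_+\,d\eta\qquad(t\ge0)$$

is at most $k/\beta$. It vanishes for $t\ge1/\beta$. Moreover $\int_0^\infty U=\frac12\int g_b^2\,d\eta\ge0$, because $g_b^2$ is nonnegative and 2-homogeneous and $\eta$ is rotation-invariant. Therefore $\int_0^\infty|U|\le2k/\beta^2$.

Let $\xi$ have the symmetric triangular density on $[1,2]$, with distribution function $\chi$, so that $|\chi''|\le4$. Define $\eta'$ by $\int f\,d\eta'=\mathbb E\int f(y/\xi)\,d\eta$. This measure is also rotation-invariant and supported in the unit ball, and

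$$\big|\eta'\{y:\exists i,\ y_i>b_i\}\big|=\Big|\int\chi(g_b)\,d\eta\Big|=\Big|\int\chi''U\Big|\le8k\sum_ib_i^{-2}. \tag{9}$$

**2. Passage to power series.** Set $a_m=\int y_1^{2m}d\eta'/(2m-1)!!$. These numbers decay faster than any exponential. Hence $L(v^m)=a_m$ defines a linear functional on power series in $v$ with positive radius of convergence. Rotation invariance gives

$$\int\prod_iy_i^{2m_i}\,d\eta'=L\Big(\prod_i(2m_i-1)!!\,v^{m_i}\Big). \tag{10}$$

For an integer $r\ge2$ and $\lambda>0$, let $\psi(y)=\mathbb P(\Gamma_r\le\lambda y^2/2)$, where $\Gamma_r$ is a gamma variable of shape $r$ and scale 1. This function is even and entire. Replacing each $y^{2m}$ in its Taylor series by $(2m-1)!!\,v^m$ amounts, for small $v$, to averaging over $y\sim\mathcal N(0,v)$. The result is $2\Psi(z)$, where $z=\lambda v$ and

$$\Psi(z)=\frac1{2\,\mathrm{Beta}(r,1/2)}\int_0^{z/(1+z)}t^{r-1}(1-t)^{-1/2}\,dt.$$

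Write $\|\sum_m F_mz^m\|_\rho=\sum_m|F_m|\rho^m$, which is a submultiplicative norm. We claim that

$$\|\Psi\|_\rho\le(2\rho)^r\quad(\rho\le1/4),\qquad\|z^r/\Psi\|_{1/4}\le8^r. \tag{11}$$

Indeed, $\Psi=\alpha_r z^r(1+z)^{-r}h(z)$, with $\alpha_r\in[1/(4r),1/2]$ and

$$h(z)=r\int_0^1t^{r-1}\Big(1-\frac{tz}{1+z}\Big)^{-1/2}dt.$$

Since $\|z/(1+z)\|_{1/4}=1/3$, we have $\|h-1\|_{1/4}\le\sqrt{3/2}-1<1/4$. Thus $\|\Psi\|_\rho\le(4\rho/3)^r$ and $\|z^r/\Psi\|_{1/4}\le4r(5/4)^r(4/3)$. This proves (11).

Now let $\lambda\le k$ and $q\in[0,1]$, and let $l\ge2$ be an integer. Draw independent thresholds in (9) as follows.

- For $i\le n$, take $b_i$ distributed as $\sqrt{2\Gamma_r/\lambda}$ with probability $q$, and $b_i=\infty$ otherwise. Then $\mathbb E b_i^{-2}\le k$.
- For $b_k$, use first the distribution function $t^{2l}$ on $[0,1]$, and then the constant $\infty$. In both cases $\mathbb E b_k^{-2}\le2$.

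Subtracting the two expectations gives

$$\Big|\int(y_k)_+^{2l}\prod_{i\le n}\big(1-q\psi(y_i)\mathbf 1_{y_i>0}\big)\,d\eta'\Big|\le16k^3.$$

Average over coordinate signs and apply (10). This yields

$$\big|L\big(v^l(1-q\Psi(\lambda v))^n\big)\big|\le32k^3/(2l-1)!!. \tag{12}$$

**3. Propagating a moment bound to lower orders.** Put $\Lambda=32k^{4+\log_2k}$. Let $\mathsf H(p,\theta)$ be the statement that $|a_m|\le\Lambda\theta^m$ for all $m\ge p$.

*Claim.* Suppose $\mathsf H(p,\theta)$ holds, where $p$ is a positive integer, $\theta\ge1/k$ and $X:=n/p\ge2^{48}$. Then $\mathsf H(p',2^{40}\theta)$ holds for some positive integer $p'\le\max\{pX^{-1/2},\,2\log_2n\}$.

To prove the claim, take $r=\lfloor(\log_2X)/24\rfloor\ge2$ and $\lambda=2^{-40}/\theta\le k$. Then $64^r\le X^{1/4}$ and $X\le2^{36r}$. Every series $F(z)$ that vanishes to order at least $p$ satisfies

$$|L(F)|\le\Lambda\|F\|_{2^{-40}}. \tag{13}$$

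For $2\le l\le r+1$, put $\beta_{l,j}=L(z^l\Psi^j)$. If $j>p$, then (11) and (13) give $|\beta_{l,j}|\le\Lambda2^{-39rj}$. In that range $\binom nj\le(eX)^j$, so

$$\sum_{j>p}\binom nj|\beta_{l,j}|\le\Lambda.$$

Multiply (12) by $\lambda^l\le k^{1+\log_2k}$ and expand in powers of $q$. It follows that the polynomial $\sum_{j\le p}\binom nj(-q)^j\beta_{l,j}$ is bounded by $2\Lambda$ on $[0,1]$. By (F2) and $\binom nj\ge(n/j)^j$,

$$|\beta_{l,j}|\le2\Lambda\Big(\frac{e^2p}{jX}\Big)^j\qquad(1\le j\le p).$$

With $j_0=\lceil e^2pX^{-3/4}\rceil$, the two ranges of $j$ combine to give

$$|\beta_{l,j}|\le2\Lambda\,64^{-rj}\qquad(j\ge j_0). \tag{14}$$

It remains to expand monomials in powers of $\Psi$. Let $m\ge p':=rj_0+2$ and $F_0=z^{m-2}$. Define $F_{j+1}$ by $F_j=P_j+\Psi F_{j+1}$, where $P_j$ consists of the terms of $F_j$ of degree less than $r$. By (11),

$$\|F_j\|_{1/4}\le32^{rj}\,4^{-(m-2)}.$$

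Counting orders of vanishing shows that $P_j=0$ for $j<j_0$. Since $m-2\ge r$, the absolute values of the coefficients of $P_j$ sum to at most $32^{rj}$. Also, (11) and (13) show that $L(z^2\Psi^jF_j)\to0$ as $j\to\infty$. Therefore (14) gives

$$\lambda^m|a_m|=\Big|\sum_{j\ge j_0}L(z^2P_j\Psi^j)\Big|\le2\Lambda\sum_{j\ge1}2^{-rj}\le\Lambda.$$

This is $\mathsf H(p',2^{40}\theta)$. Finally,

$$p'\le re^2pX^{-3/4}+r+2\le\tfrac12pX^{-1/2}+\log_2n,$$

which proves the claim.

**4. Iteration.** Take $p_0=\lfloor2^{-48}n\rfloor$. The case $q=0$ of (12) and the bound $(2m-1)!!\ge(m/e)^m$ give $\mathsf H(p_0,e/p_0)$. Each application of the claim either brings $p$ down to at most $2\log_2n$ or replaces $X$ by at least $X^{3/2}$. After $O(\ln\ln k)$ applications,

$$|a_m|\le\Lambda\theta^m\quad(m\ge2\log_2n),\qquad\text{with }\theta\le C(\ln k)^C/k.$$

Since $\xi\le2$, the same values of $m$ satisfy

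$$\Big|\int y_1^{2m}d\eta\Big|\le\Lambda(4\theta)^m(2m-1)!!. \tag{15}$$

**5. The second moment.** Use $\psi$ once more, now with $r=\lceil\log_2(8\Lambda)\rceil\ge2\log_2n$ and $\lambda=1/(16\theta)$. Let $\Theta''=\psi$ with $\Theta(0)=\Theta'(0)=0$. Then

$$\frac{y^2}2=\Theta(y)+\int_0^\infty(1-\psi(t))(|y|-t)_+\,dt.$$

Integrating the Taylor series of $\Theta$ and using (15) and (11), we get

$$\Big|\int\Theta(y_1)\,d\eta\Big|\le8\theta\Lambda\|\Psi\|_{1/4}\le\theta.$$

Also $\int_0^\infty(1-\psi)=\mathbb E\sqrt{2\Gamma_r/\lambda}\le\sqrt{32r\theta}$. Hence (8) gives

$$\frac12\int y_1^2\,d\eta\le\theta+2\sqrt{32r\theta}.$$

Since $r=O(\ln^2k)$, the lemma follows. ∎

**Lemma 3.** *Let $k\ge1$, $\gamma\ge1$ and $\sigma=C\gamma\sqrt k\,(1+\ln k)^C$, with $C$ sufficiently large. There is a random codebook in $\mathbb R^k$ with at most $k+1$ points, all of norm at most $2\sqrt k\,\sigma$, such that $\Delta(0)\le\sigma^2$ and $\mathbb E\,\mathrm{VQ}(y,\mathcal C)=\gamma y$ for $\|y\|<1$.*

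*Proof.* The $(k+1)$-tuples obeying the norm bound form a compact set. Map each one to the pair $(\varphi_{\mathcal C}-\varphi_{\mathcal C}(0),\Delta_{\mathcal C}(0))$, regarding the first entry as a continuous function on the closed unit ball. The expectations of such pairs form a compact convex set. Adding $\{0\}\times[0,\infty)$ gives a closed convex set $\mathcal K$. By Lemma 1, it suffices to prove that $(\gamma\|y\|^2/2,\sigma^2)\in\mathcal K$.

Suppose not. Separation gives a finite signed measure $\eta$ and a number $\mu\ge0$ such that every admissible codebook satisfies

$$\int(\varphi_{\mathcal C}-\varphi_{\mathcal C}(0))\,d\eta-\mu\Delta_{\mathcal C}(0)<A-\mu\sigma^2,\qquad A:=\frac\gamma2\int\|y\|^2d\eta.$$

After averaging over rotations, we may take $\eta$ to be rotation-invariant. The codebook $\{0\}$ shows that $A>\mu\sigma^2\ge0$. Rescale $(\eta,\mu)$ so that $A=\sigma/2$. Then

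$$\int(\varphi_{\mathcal C}-\varphi_{\mathcal C}(0))\,d\eta\le\frac\sigma2\Big(1+\frac{\Delta_{\mathcal C}(0)}{\sigma^2}\Big). \tag{16}$$

We check (8). Terms with $t_i>1$ vanish and may be dropped. Set

$$w=\sum_{i\in I}(t_i-\sigma s_i/2)e_i,\qquad \mathcal C=\{w\}\cup\{w+\sigma s_ie_i:i\in I\}.$$

This codebook is admissible, and $\Delta_{\mathcal C}(0)\le|I|\sigma^2$. By (F4),

$$\varphi_{\mathcal C}(y)-\varphi_{\mathcal C}(0)=\langle y,w\rangle+\sigma\max_{i\in I}s_i(y_i-t_i)_+.$$

The linear term integrates to zero, so (16) implies (8). Lemma 2 now bounds $\sigma=2A=\gamma k\int y_1^2\,d\eta$. This contradicts the choice of $\sigma$ when its constant is large enough. ∎

*Proof of Theorem 2.* Take $k=\min\{M-1,d\}$ and $\gamma=d/k$, and let $\mathcal C'$ be given by Lemma 3. Let $O:\mathbb R^k\to\mathbb R^d$ be an independent, uniformly random isometric embedding. For $\rho\in(0,1]$, set $\mathcal C=\rho O\mathcal C'$.

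On the event $\|O^\top x\|<\rho$, we have $\mathbb E[\mathrm{VQ}(x,\mathcal C)\mid O]=\gamma OO^\top x$. Also $\mathbb E[\gamma OO^\top]=\mathrm I_d$. For $\rho=1$, the rule is therefore exactly unbiased on $\mathrm B$. Its distortion is constant by Lemma 1, and at most $\sigma^2$. This proves the second assertion.

For general $\rho$, the bias is at most

$$(2\sqrt k\,\sigma+\gamma)\,\mathbb P(\|O^\top x\|\ge\rho).$$

The prefactor is at most $Cd^2$. Concentration on the sphere gives $\mathbb P(\|O^\top x\|\ge\sqrt{k/d}+t)\le2e^{-dt^2/C}$. So A1 holds with

$$\rho^2=\min\{1,\ C(k+\ln(2d/\varepsilon))/d\}.$$

The distortion on $\mathrm B$ is then at most $2\rho^2\sigma^2+2\le C(\ln2d)^C d\,(1+N/k)$. To finish, note that $N/k\le\max\{1,2N/M\}$. ∎

### A.5 Proof of Theorem 3

**Lower bound.** We prove (2). Give the compressor the input $\rho u$, with $\rho<1$. Fix the shared randomness, and let $p_i$ be the probability of message $i$. Given that message, $u$ has density at most $1/p_i$ with respect to the uniform law. Jensen's inequality and (F1) then bound the squared norm of its conditional mean by $2\ln(1/p_i)/d$.

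Averaging over messages and applying Cauchy–Schwarz gives

$$\rho^2=\big(\mathbb E\langle\mathrm{Comp}(\rho u),u\rangle\big)^2\le(V+\rho^2)\frac{2\ln M}d,$$

where $V$ is the worst-case variance. Let $\rho\to1$.

**Construction.** Put $a=\sqrt{2\ln M/d}$, so that $a\to0$ and $a\sqrt d\to\infty$. Set $m=d^7$, $J=d^2$ and $n=\lfloor(M-1)/m\rfloor$. Then $\ln n\sim\ln M$.

**1. Few active groups.** Split $\mathbb R^d$ orthogonally as $E_1\oplus E_2\oplus\mathbb Re$, where $e$ is a unit vector. Take $d_2=\dim E_2=\lceil d\sqrt{\ln d/\ln M}\,\rceil$, so that $d_1=\dim E_1\sim d$.

For $l\in[m]$ and $i\in[n]$, draw independent uniform unit vectors $v_{l,i}\in E_1$ and $f_l\in E_2$. Define

$$s_{l,i}=v_{l,i}+f_l+e/d,\qquad g_l(x)=\max_i\langle s_{l,i},x\rangle.$$

All the $s_{l,i}$ have the same norm $s=\sqrt{2+d^{-2}}<2$. Let

$$T=\sqrt{2\ln(6nm)/d_1}+\sqrt{2\ln(6m)/d_2}+3/d=(1+o(1))a.$$

For a fixed $x$ with $\|x\|\le1$, (F1) gives $\mathbb P(g_l(x)>T-2/d)\le1/(3m)$, independently over $l$. The probability that at least $J$ of these events occur is at most $3^{-J}$. Take a union bound over a $1/d$-net of the ball of size at most $(3d)^d$, and use that each $g_l$ is 2-Lipschitz. For large $d$, with probability at least $1-d^{-2}$,

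$$\#\{l:g_l(x)>T\}\le J\qquad\text{for every }x\in\mathrm B. \tag{17}$$

Next, $g_l(u)\ge(1-o(1))a$ with probability tending to one. To see this, write the $v_{l,i}$ as normalized Gaussian vectors. Their $n$ norms are all $(1+o(1))\sqrt d$ with high probability, because $\ln n=o(d)$. The projection of $u$ onto $E_1$ has norm $1-o(1)$, and the maximum of $n$ standard Gaussians is $(1+o(1))\sqrt{2\ln n}$. The term $\langle f_l+e/d,u\rangle$ is $o(a)$ in probability.

Thus $\kappa_0=m^{-1}\sum_l\mathbb E_u(g_l(u))_+^2$ has expectation at least $(1-o(1))a^2$. Since $\kappa_0\le4$ and $d^{-2}=o(a^2)$, we can fix a realization satisfying both (17) and $\kappa_0\ge(1-o(1))a^2$.

**2. An exact identity.** For $S\subset[m]$, put $g_S=\max_{l\in S}g_l$, with $g_\emptyset=-\infty$. Let $S_q$ contain each index independently with probability $q$, and define

$$Q_{t,x}(q)=\mathbb E\,(g_{S_q}(x)-t)_+.$$

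For $x\in\mathrm B$ and $t\ge T$, (17) shows that this is a polynomial of degree at most $J$. Its derivative at zero is $\sum_l(g_l(x)-t)_+$.

By (F2) and Hahn–Banach, there is a signed measure $\mu=\mu^+-\mu^-$ on $[0,1]$, of total variation at most $2J^2$, such that $P'(0)=\int P\,d\mu$ for all polynomials of degree at most $J$. Hence, for every $x\in\mathrm B$,

$$\begin{aligned}
&\frac1m\Big[\sum_l\int_0^T(g_l(x)-t)_+\,dt+\int\!\!\int_T^2Q_{t,x}(q)\,dt\,d\mu^+(q)+\int\!\!\int_0^TQ_{t,x}(q)\,dt\,d\mu^-(q)\Big]\\
&\qquad=\frac1{2m}\Big[\sum_l(g_l(x))_+^2+\int\mathbb E\,(g_{S_q}(x))_+^2\,d\mu^-(q)\Big].
\end{aligned} \tag{18}$$

The right side is 2-homogeneous. Its average over rotations is therefore $\kappa\|x\|^2/2$, for some $\kappa\ge\kappa_0$.

The left side integrates $(g_S(x)-t)_+$ against a *positive* measure on pairs $(S,t)$. Its first term has mass $T$, and the other two have total mass at most $4J^2/m=4d^{-3}$. Let $Z$ be the total mass, and put $\sigma=Z/\kappa\le(1+o(1))/a$.

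**3. The codebook.** Sample $(S,t)$ from this measure divided by $Z$, recording which term produced it. Put $\tau=\sigma s^2/2-t$. For the first term, where $S=\{l\}$, take $w=-\tau f_l$. For the other two terms, take $w=-d\tau e$. In both cases $\langle w,s_{l,i}\rangle=-\tau$ for all $l\in S$ and all $i$.

The codebook

$$\mathcal C=\{w\}\cup\{w+\sigma s_{l,i}:l\in S,\ i\in[n]\}$$

has at most $M$ points. By (F4),

$$\varphi_{\mathcal C}(x)=\langle x,w\rangle-\|w\|^2/2+\sigma(g_S(x)-t)_+.$$

Apply an independent uniform rotation to $\mathcal C$. By (18), the resulting function $\varphi$ equals $\|x\|^2/2$ plus a constant on $\mathrm B$. Lemma 1 shows that the rule is exactly unbiased.

Its constant distortion is $\Delta(0)\le\mathbb E\|w\|^2$. The corrective terms have probability at most $4d^{-3}/T=O(d^{-5/2})$. Therefore

$$\Delta(0)\le\Big(\frac{\sigma s^2}2+2\Big)^2\big(1+d^2\cdot O(d^{-5/2})\big)\le\frac{1+o(1)}{a^2}.\qquad∎$$

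### A.6 Proof of Theorem 4

An independent uniform rotation preserves unbiasedness and constant distortion, so assume that the law is rotation-invariant.

Write the difference of the two codewords as $2au$, with $a\ge0$. Orient the unit vector $u$ so that the midpoint has $u$-coordinate $t\ge0$, making any remaining choice uniformly at random. Then $u$ is uniform and independent of $(a,t)$. Up to an affine function, $\varphi_{\mathcal C}(x)=2a(\langle x,u\rangle-t)_+$. Also $\Delta_{\mathcal C}(0)\ge(a-t)^2$.

Define the finite measure $\nu(A)=\mathbb E[a\,\mathbf 1_{t\in A}]$ on $[0,1)$. By Lemma 1, unbiasedness is equivalent to

$$\int\mathbb E(\rho|u_1|-t)_+\,\nu(dt)=\rho^2/2\qquad(0\le\rho<1). \tag{19}$$

Let $\nu_0$ be $d$ times Lebesgue measure on $[0,1)$. Since $\mathbb Eu_1^2=1/d$, the measure $\nu_0$ solves (19).

This solution is unique. If $\nu$ solves (19), the continuous function $g(y)=\int(y-t)_+(\nu-\nu_0)(dt)$ satisfies $\mathbb E\,g(\rho|u_1|)=0$ for all $\rho<1$. For $d=1$, this says $g=0$. For $d\ge2$, it says

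$$\int_0^vg(\sqrt y)\,y^{-1/2}(v-y)^{(d-3)/2}\,dy=0\qquad(0<v<1).$$

Riemann–Liouville integration is injective on integrable functions, so again $g=0$. Hence $\nu=\nu_0$.

For $\lambda>0$, we have $(a-t)^2+\lambda\ge2a(\sqrt{t^2+\lambda}-t)$, with equality when $a=\sqrt{t^2+\lambda}$. Consequently

$$\Delta(0)+\lambda\ge2d\int_0^1\big(\sqrt{t^2+\lambda}-t\big)\,dt=d\Big(\sqrt{1+\lambda}-1+\lambda\operatorname{arsinh}\lambda^{-1/2}\Big).$$

Choose $\lambda=\sinh^{-2}(1/d)$. This gives

$$\Delta(0)\ge d\big(\coth(1/d)-1\big)=\frac{2d}{e^{2/d}-1}.$$

For this $\lambda$, the function $d/\sqrt{t^2+\lambda}$ is a probability density on $[0,1]$. The codebook in the statement has $\nu=\nu_0$ and attains equality throughout. ∎
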